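\documentclass[oneside,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\trans}{^\top}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fro}[1]{\lVert #1\rVert_F}
\newcommand{\nuc}[1]{\lVert #1\rVert_*}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bo}{\boldsymbol{o}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
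\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\const}{\mathrm{C}}

\title{Online Global Minimization for Low-Rank Subspace Clustering\\ in Polylogarithmic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank representation (LRR) clusters $n$ samples in $\R^p$ by solving a convex program over $n$-by-$n$ matrices. The online solver of Shen, Li and Xu uses $O(pd)$ memory for a rank parameter $d$. Its guarantee, like those of its successors, concerns stationary points of a non-convex reformulation. In this paper we give a one-pass algorithm that comes within $\epsilon$ of the \emph{global} optimum of the original program. The data, their order and the regularization parameters are arbitrary. The memory cost is polynomial in $d$, $1/\epsilon$ and $\log(np)$, so it depends only logarithmically on both the sample size and the ambient dimension. Here $d$ is an effective rank. In the self-expressive i.i.d.\ setting of the earlier work, it is eventually at most twice the rank of the solution. The algorithm runs in polynomial time and returns an encoder that maps each sample to its columns in a rank-$O(d)$ factorization. We also prove that polynomial dependence on $d$ and $1/\epsilon$ is necessary, and that no analogous bound holds in terms of the rank of the solution alone: estimating the optimal value can require $\Omega(p^2)$ bits when that rank is at most one.
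\end{abstract}

\section{Introduction}\label{sec:intro}

Many high-dimensional datasets lie near a union of a few low-dimensional subspaces, and subspace clustering asks which points share a subspace. A successful approach writes every point as a combination of the others and reads the clusters from the coefficients. Sparse subspace clustering~\citep{ssc} asks for few nonzero coefficients, while low-rank representation (LRR)~\citep{lrr} asks for a coefficient matrix of low rank.

We study LRR in the form considered by \citet{slx}:
\begin{align}\label{eq:lrr}
\min_{X,E}\ \frac{\lambda_1}{2}\fro{Z-YX-E}^2+\nuc{X}+\lambda_2\norm{E}_1 .
\end{align}
The columns $\bz_1,\dots,\bz_n\in\R^p$ of $Z$ are the samples, and the columns $\by_1,\dots,\by_n$ of $Y$ are the atoms of a dictionary, usually $Y=Z$. The matrix $E$ absorbs sparse corruption. In the online problem the pairs $(\by_t,\bz_t)$ arrive one at a time and cannot all be kept. This is a real obstacle, because the best representation of a sample may use every atom, including those that have not yet arrived.

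\citet{slx} proposed an algorithm, OLRSC, that maintains a basis $D_t\in\R^{p\times d}$ in $O(pd)$ memory. Their main result (Theorem~3 there) states that $D_t$ converges to a stationary point of an expected loss. It leaves three issues open.
\begin{enumerate}[label=$(I\arabic*)$]
\item\label{is:opt} Optimality. Program~\eqref{eq:lrr} is convex, but the theorem does not compare the output with its minimum, and it says nothing for finite $n$.
\item\label{is:as} Assumptions. The samples must be bounded and i.i.d., the parameters must scale in a prescribed way, and a Gram matrix produced by the algorithm must stay uniformly positive definite. We show in Section~\ref{sec:exploss} that the last condition is incompatible with the stated conclusion.
\item\label{is:mem} Memory. Clustering uses only $X$, whose size does not involve $p$. It is therefore not clear that the memory must grow linearly with $p$.
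\end{enumerate}

\subsection{Contribution}
We address all three issues. Define the \emph{effective rank} of an instance by
\begin{align}\label{eq:dstar}
d_*=\tr\Big[(YY\trans+ZZ\trans)\big(YY\trans+\lambda_1^{-1}I\big)^{-1}\Big].
\end{align}
Given $d\ge d_*$, our algorithm reads the data once, in any order, and stores $(d\log(np)/\epsilon)^{O(1)}$ numbers. It then reports the optimal value of~\eqref{eq:lrr} to within $\epsilon$. It also returns an encoder $\by_i\mapsto\bu_i$, $\bz_i\mapsto\bv_i$ with values in $\R^{22d}$, such that $X=U\trans V$ is within $\epsilon$ of the global minimum (Theorem~\ref{thm:main}). Nothing else is assumed about the data or about $\lambda_1$ and $\lambda_2$. Writing out $U$ and $V$ requires presenting each sample to the encoder; the clustering pipeline of OLRSC likewise uses a second epoch.

For $Y=Z$, bounded i.i.d.\ samples and fixed parameters, $d_*$ is eventually at most twice the rank of the solution, which is the quantity that OLRSC assumes to be at most $d$ (Prop.~\ref{prop:rank}). On general inputs $d_*$ cannot be replaced by that rank, and the polynomial dependence on $d$ and $1/\epsilon$ cannot be avoided (Theorem~\ref{thm:lower}).

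Our polynomial has a large degree, which we have not optimized. The memory is below $O(pd)$ only when $p$ exceeds a fixed power of $d\log(np)/\epsilon$. The paper is theoretical and reports no experiments.

\subsection{Related Work}
OLRSC belongs to the family of surrogate methods developed for dictionary learning~\citep{mairal} and online robust PCA~\citep{feng}. Later work added rates. \citet{zhao} treat the OLRSC objective by variance reduction, with repeated passes over the data. \citet{lyu} proves rates for stochastic majorization-minimization with dependent samples, and \citet{dieuleveut} extend the framework to federated learning. For non-convex objectives these results measure stationarity.

Global guarantees with low-rank computations are known for convex matrix problems under an eigengap condition~\citep{garber,ding}. They use gradient oracles and store vectors of the ambient dimension. \citet{buzaglo} obtain nearly optimal regret for adversarial online PCA with memory linear in the dimension. For LRR itself, \citet{talwalkar} analyze a divide-and-conquer method under a recovery model, and \citet{traganitis} compress the dictionary by a random projection. The closest result in spirit is that of \citet{avron}, who sketch regularized least-squares problems with sizes governed by a statistical dimension. Their loss is quadratic, whereas the loss in~\eqref{eq:lrr} depends on the coordinate system. We know of no earlier one-pass global guarantee for~\eqref{eq:lrr} with memory sublinear in $n$.

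We borrow several tools. The compressed dictionary is a Nystr\"om approximation~\citep{tropp}. Samples are selected by ridge leverage scores~\citep{alaoui}, whose monotonicity was used for streaming by \citet{cohen}. Sums such as the Huber loss are known to be sketchable~\citep{braverman,cw15}; our estimator combines precision sampling~\citep{andoni} with CountSketch~\citep{charikar}. Convex minimization from inexact values is studied by \citet{belloni} and \citet{lee}, and we use the randomized finite differences of the latter. What is new is the reduction of LRR to these tools, with no dependence of the memory on the conditioning of the data or on $\lambda_2$, together with the lower bound for solutions of rank at most one.

\subsection{Overview}
Section~\ref{sec:setup} rewrites~\eqref{eq:lrr}, examines the expected loss and the effective rank, and presents the algorithm. Section~\ref{sec:theory} states the guarantees, and Section~\ref{sec:conc} concludes. Subroutines are given in Appendix~\ref{app:alg} and full proofs in Appendix~\ref{app:proofs}.

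\subsection{Notation}
Vectors are bold, and $\bb_i$ is the $i$th standard basis vector. We write $\norm{\cdot}$ for the Euclidean or spectral norm, $\fro{\cdot}$ and $\nuc{\cdot}$ for the Frobenius and nuclear norms, and $\norm{\cdot}_1$ and $\norm{\cdot}_\infty$ for entrywise norms. For $G\succeq0$, the matrix $G^{\dagger/2}$ is the square root of the pseudoinverse. The symbol $\const$ denotes a sufficiently large absolute constant. Given an accuracy $\epsilon$ and a failure probability $\delta$ in $(0,1)$, we put $\Lambda=\log(3npd/(\epsilon\delta))$. As in \citet{slx}, upper bounds count stored numbers and treat linear algebra as exact. Lower bounds count bits.

\section{Problem Formulation and Algorithm}\label{sec:setup}

Multiplying $Y$, $Z$ and $E$ by $\sqrt{\lambda_1}$ turns~\eqref{eq:lrr} into the same program with parameters $1$ and $\tau=\lambda_2/\sqrt{\lambda_1}$. This changes neither $X$, the optimal value nor $d_*$. We use this normalization unless $\lambda_1$ appears explicitly.

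Let $\rho(x)=\min_e\{\frac12(x-e)^2+\tau|e|\}$ be the Huber function, and let $H(\cdot)$ sum $\rho$ over the entries of its argument. For a dictionary $B$ with $p$ rows, define
\begin{align*}
J_B(X)=H(Z-BX)+\nuc{X},\qquad \OPT(B)=\min_X J_B(X).
\end{align*}
Then~\eqref{eq:lrr} asks for $\OPT(Y)$, and the best $E$ for a given $X$ is the soft-thresholding of $Z-YX$.

The function $\rho$ is even and convex, $\rho(x)\le x^2/2$, and $\rho(x)/x^2$ is nonincreasing for $x>0$. It follows that $\rho(tx)\le t^2\rho(x)$ for $t\ge1$, and that $\sqrt\rho$ and $\sqrt H$ are subadditive.

To separate the samples, we define for $K=DD\trans$
\begin{align}\label{eq:ell}
\ell(K;\bz)=\min_{\bv}\Big\{H(\bz-D\bv)+\tfrac12\norm{\bv}^2\Big\}
=\min_{\be}\Big\{\tfrac12(\bz-\be)\trans(K+I)^{-1}(\bz-\be)+\tau\norm{\be}_1\Big\}.
\end{align}
The second form shows that, for $0<c\le1$,
\begin{align}\label{eq:mono}
\ell(K;\bz)\le\tfrac12\bz\trans(K+I)^{-1}\bz,\qquad
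K'+I\succeq c(K+I)\ \Longrightarrow\ \ell(K';\bz)\le\ell(K;\bz)/c .
\end{align}
Recall that $\nuc{X}$ is the minimum of $\frac12(\fro{F}^2+\fro{V}^2)$ over $X=FV$, attained when $FF\trans=(XX\trans)^{1/2}$. Hence
\begin{align}\label{eq:Phi}
\OPT(B)=\min_{S\succeq0}\Phi_B(S),\qquad \Phi_B(S)=\tfrac12\tr S+\sum_{j=1}^n\ell(BSB\trans;\bz_j),
\end{align}
and $\Phi_B((XX\trans)^{1/2})\le J_B(X)$ for every $X$.

\subsection{Expected Loss}\label{sec:exploss}
The expected loss of \citet{slx} is $f(D)=\EXP_{\bz}[\ell(DD\trans;\bz)]$. Let $\bv(D;\bz)$ be the minimizer in~\eqref{eq:ell}. Their second assumption requires the smallest eigenvalue of $\frac1t\sum_{i\le t}\bv_i\bv_i\trans$ to stay bounded away from zero, where $\bv_i=\bv(D_{i-1};\bz_i)$. The next observation explains why we do not try to sharpen convergence to a stationary point of $f$.

\begin{proposition}\label{prop:stat}
Let the samples be bounded and i.i.d. Every stationary point of $f$ is a global maximizer of $f$. Almost surely, if $D_t$ converges to a stationary point, then $\frac1t\sum_{i\le t}\bv_i\bv_i\trans\to0$.
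\end{proposition}

The cause is that $f$ contains no penalty on $D$, so scaling $D$ up never increases it. We therefore measure the output against~\eqref{eq:lrr} itself.

\subsection{Effective Rank}
The following facts relate $d_*$ to more familiar quantities.

\begin{proposition}\label{prop:rank}
Let $X^*$ be any solution of~\eqref{eq:lrr}.
\begin{enumerate}
\item $\OPT(Y)\le d_*$ and $\rank(X^*)\le4d_*$.
\item If $Y=Z$, then $d_*\le2\big(\rank(L)+\lambda_1\fro{Z-L}^2\big)$ for every matrix $L$.
\item If $Y=Z$, the samples are bounded and i.i.d., and $\lambda_1,\lambda_2$ are fixed, then almost surely $d_*\le2\rank(X^*)$ for all large $n$.
\end{enumerate}
\end{proposition}

The data may have full rank while $d_*$ is small. For example, if all columns have norm at most one and $\lambda_1=c/n$, then $d_*\le2c$ for all $n$ and $p$.

\subsection{Algorithm}
Algorithm~\ref{alg:main} compresses the dictionary, the loss and the set of samples, using three independent sources of randomness. It then solves a small weighted LRR program. The parameters are fixed in Section~\ref{sec:theory}.

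\subsubsection{Compress the Dictionary}
Let $\Pi\in\{\pm m^{-1/2}\}^{m\times p}$ have $O(\Lambda)$-wise independent uniform entries, and put
\begin{align}\label{eq:B}
G=\Pi YY\trans\Pi\trans,\qquad Q=Y\trans\Pi\trans G^{\dagger/2},\qquad B=YQ .
\end{align}
The matrix $QQ\trans$ is the projector onto the row space of $\Pi Y$, so $\norm Q\le1$. A representation $W$ over $B$ thus gives a representation $QW$ over $Y$ with the same fit and no larger nuclear norm. The $i$th row of $Q$ can be computed from $G$ and $\by_i$ alone. From now on, $B$ denotes the matrix in~\eqref{eq:B} unless stated otherwise.

\subsubsection{Compress the Loss}
Since $B$ has $p$ rows, we do not store it. We keep $\Xi B$, where $\Xi$ is a linear sketch from which $H(\bx)$ can be estimated (Appendix~\ref{app:sketch}). This is possible because $\Xi B=MG^{\dagger/2}$ for the accumulation matrix $M=\sum_i(\Xi\by_i)(\Pi\by_i)\trans$. By linearity, $\Xi\bz_j$ then lets us estimate $H(\bz_j-B\bw)$ for every $\bw$.

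\subsubsection{Select the Samples}
Let $T_t=I+\sum_{i\le t}\Pi(\by_i\by_i\trans+\bz_i\bz_i\trans)\Pi\trans$. The score of sample $j$ at time $t\ge j$ is $s_{j,t}=(\Pi\bz_j)\trans T_t^{-1}\Pi\bz_j$. The sample receives a uniform label $\omega_j\in[0,1]$ and stays in a buffer $\cI$ while $\omega_j<\kappa s_{j,t}$. Scores only decrease with time. Hence, given $\Pi$, the final buffer contains the samples independently with probabilities
\begin{align*}
\pi_j=\min\{1,\kappa s_j\},\qquad s_j=s_{j,n}.
\end{align*}

\subsubsection{Optimize the Basis}
After the pass we minimize, over $W=(\bw_j)_{j\in\cI}$,
\begin{align}\label{eq:small}
\hat J(W)=\sum_{j\in\cI}\frac1{\pi_j}H\big(\bz_j-\sqrt{\pi_j}\,B\bw_j\big)+\nuc W .
\end{align}
The sketch provides only approximate values of $\hat J$, and these need not form a convex function. Algorithm~\ref{alg:solve} works from such values. We then set $S=(WW\trans)^{1/2}+\eta I$. The small floor $\eta I$ limits the loss of the samples that were not selected. Finally, we replace $S$ by $FF\trans$ with $F\in\R^{m\times22d}$ (Appendix~\ref{app:reduce}). The basis is $D=BF$, and it is held implicitly.

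\subsubsection{Optimize $\bu$ and $\bv$}
The encoder returns
\begin{align}\label{eq:enc}
\bu_i=F\trans G^{\dagger/2}\Pi\by_i,\qquad \bv_i\approx\arg\min_{\bv}\Big\{H(\bz_i-BF\bv)+\tfrac12\norm{\bv}^2\Big\},
\end{align}
where $\bv_i$ is computed from $\Xi\bz_i$ by Algorithm~\ref{alg:solve}. Since $U\trans=QF$, the identity $D=YU\trans$ holds exactly. OLRSC imposes it through a penalty.

\begin{algorithm}[t]
\caption{Sketched Online Low-Rank Representation}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Stream $(\by_t,\bz_t)_{t\le n}$, parameters $\lambda_1,\lambda_2,d,\epsilon,\delta$.
\ENSURE An estimate of $\OPT(Y)$ and the encoder~\eqref{eq:enc}.
\STATE Draw the seeds of $\Pi$ and $\Xi$. Set $G=0$, $M=0$, $T_0=I$ and $\cI=\emptyset$.
\FOR{$t=1$ to $n$}
\STATE Compute $\Pi\by_t$, $\Xi\by_t$, $\Pi\bz_t$ and $\Xi\bz_t$. Update $G$, $M$, $T_t$ and $\fro Y^2$.
\STATE Insert $t$ into $\cI$, storing $(\omega_t,\Pi\bz_t,\Xi\bz_t)$.
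\STATE Delete every $j\in\cI$ with $\omega_j\ge\kappa s_{j,t}$. Report failure if $|\cI|>2\kappa m$.
\ENDFOR
\STATE Minimize~\eqref{eq:small} by Algorithm~\ref{alg:solve}. Report the estimated value at its output $W$.
\STATE Set $S=(WW\trans)^{1/2}+\eta I$ and reduce it to $F$.
\end{algorithmic}
\end{algorithm}

\subsubsection{Memory Cost}
The state consists of the seeds, three accumulation matrices and the buffer. With the settings below, each has size $(d\Lambda/\epsilon)^{O(1)}$, as does the work space of the solver. Both sketches are linear, so a sample can be read one coordinate at a time. If the basis is wanted explicitly, $D=\sum_i\by_i\bu_i\trans$ can be accumulated during encoding in $O(pd)$ further memory. The corruption $\be_i$ is then the soft-thresholding of $\bz_i-D\bv_i$.

\subsubsection{Time Complexity}
One iteration of the pass takes $p\,(d\Lambda/\epsilon)^{O(1)}$ operations. The final minimization and each call of the encoder take the same time, multiplied by a polynomial in $\log(2+\fro Y)$.

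\section{Theoretical Analysis}\label{sec:theory}

We make one assumption.
\begin{enumerate}[label=$(A\arabic*)$]
\item\label{as} The stream does not depend on the random choices of the algorithm, and $d$ is a positive integer with $d\ge d_*$.
\end{enumerate}
The parameters are set as follows.
\begin{enumerate}[label=$(P\arabic*)$]
\item\label{p1} $\epsilon_0=\epsilon/(400d)$, $\beta=\epsilon_0/(2d^2)$ and $m=\lceil\const(d/\beta)^2\Lambda\rceil$.
\item\label{p2} $\eta=\epsilon_0/m$ and $\kappa=\lceil\const d^2m^5\Lambda/\epsilon_0^4\rceil$.
\item\label{p3} The solver uses $\alpha=\epsilon_0/(16d)$. The sketch $\Xi$ is that of Prop.~\ref{prop:huber}, with dimension $m+1$, failure probability $\delta/(4n)$ and accuracy $\xi=2^{-49}\alpha^3(2\kappa m^2)^{-12}$.
\end{enumerate}

We begin with the consequences of the projection $\Pi$. Let $P$ be the projector onto the eigenvectors of $G$ with eigenvalue at least one.

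\begin{proposition}\label{prop:dict}
Assume~\ref{as}, \ref{p1} and~\ref{p2}. With probability at least $1-\delta/4$,
\begin{enumerate}
\item $\OPT(Y)\le\OPT(B)\le\OPT(Y)+\epsilon_0$;
\item $\rank(P)\le3d$ and $\norm{B(I-P)}^2\le2$;
\item $\ell(BSB\trans;\bz_j)\le4ds_j/\eta$ for all $j$ and all $S\succeq\eta I$.
\end{enumerate}
\end{proposition}

The third claim is where the floor matters. Leverage scores are quadratic in the data, so they can badly underestimate the weight of a sample whose residual lies in the linear part of $\rho$. The floor removes this difficulty, and it raises the objective by at most $\epsilon_0/2$. As a result the buffer approximates the whole objective. Let
\begin{align*}
\hat\Phi(S)=\tfrac12\tr S+\sum_{j\in\cI}\frac{\ell(BSB\trans;\bz_j)}{\pi_j},\qquad \cS=\{S:\eta I\preceq S\preceq10dI\}.
\end{align*}

\begin{proposition}\label{prop:sample}
Fix $\Pi$ satisfying the conclusions of Prop.~\ref{prop:dict}. With probability at least $1-\delta/4$, the buffer never overflows and $|\hat\Phi(S)-\Phi_B(S)|\le2\epsilon_0$ for all $S\in\cS$.
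\end{proposition}

Next, we remove the ambient dimension. The solver chooses its queries adaptively, so the estimate of $H$ must hold on a whole subspace.

\begin{proposition}\label{prop:huber}
Let $k\ge1$, $0<\xi\le0.1$ and $0<\delta'<1$. There are a random linear map $\Xi$ on $\R^p$ and an estimator $\hat H$ with the following property. For each fixed subspace of dimension at most $k$, with probability at least $1-\delta'$,
\begin{align*}
|\hat H(\Xi\bx)-H(\bx)|\le\xi H(\bx)\quad\text{for all $\bx$ in the subspace}.
\end{align*}
The number of rows, the seed length and the work space are polynomial in $k$, $1/\xi$ and $\log(p/\delta')$. Applying $\Xi$ or $\hat H$ takes $p$ times such a polynomial.
\end{proposition}

The last ingredient makes the rank of the output independent of $\epsilon$.

\begin{proposition}\label{prop:reduce}
Fix $\Pi$ satisfying the conclusions of Prop.~\ref{prop:dict}. If $S\succeq0$ and $\Phi_B(S)\le\OPT(B)+6\epsilon_0$, then the matrix $F\in\R^{m\times22d}$ of Appendix~\ref{app:reduce} satisfies $\Phi_B(FF\trans)\le\OPT(Y)+\epsilon/2$.
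\end{proposition}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $Y,Z\in\R^{p\times n}$ and $\lambda_1,\lambda_2>0$ be arbitrary. Assume~\ref{as} and~\ref{p1}--\ref{p3}. Algorithm~\ref{alg:main} makes one pass, runs in polynomial time and stores $(d\Lambda/\epsilon)^{O(1)}$ numbers. With probability at least $1-\delta$, the value it reports is within $\epsilon$ of the global minimum $\OPT(Y)$ of~\eqref{eq:lrr}, and the encoded matrices $U,V\in\R^{22d\times n}$ satisfy
\begin{align*}
J_Y(U\trans V)\le H(Z-YU\trans V)+\tfrac12\big(\fro U^2+\fro V^2\big)\le\OPT(Y)+\epsilon .
\end{align*}
\end{theorem}
\begin{proof}
(Sketch) Prop.~\ref{prop:dict} lets us replace $Y$ by $B$, and Prop.~\ref{prop:sample} lets us replace the data by the buffer. By Prop.~\ref{prop:huber}, we can evaluate~\eqref{eq:small} and~\eqref{eq:enc} with a small relative error. Both functions are convex and grow at most quadratically along lines. For such functions, an inverse-polynomial relative error is enough to run the ellipsoid method, whatever their conditioning (Lemma~\ref{lem:solve}). Prop.~\ref{prop:reduce} then reduces the rank. The full proof is in Appendix~\ref{app:main}.
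\end{proof}

When $Y=Z$, the effective rank of a prefix is at most $d_*$. Replacing $\delta$ by $\delta/n$ therefore makes the guarantee hold at all times $t\le n$ simultaneously. Also, the pass does not use $\lambda_2$, so this parameter can be supplied afterwards.

The theorem covers the empirical loss of OLRSC as well. In the original scaling, that loss is
\begin{align*}
f_n(D)=\frac1n\min_{U,V,E}\Big\{\frac{\lambda_1}2\fro{Z-DV-E}^2+\frac{\fro U^2+\fro V^2}2+\lambda_2\norm E_1+\frac{\lambda_3}2\fro{D-YU\trans}^2\Big\}.
\end{align*}

\begin{corollary}\label{cor}
On the event of Theorem~\ref{thm:main}, the basis $D=YU\trans$ satisfies
\begin{align*}
f_n(D)-\inf_{D'}f_n(D')\le\frac1n\Big(\epsilon+\frac{2\lambda_1d^2}{\lambda_3}\Big)
\end{align*}
for every $\lambda_3>0$, where $D'$ may have any number of columns.
\end{corollary}

Finally, we show that the form of the memory bound cannot be improved.

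\begin{theorem}\label{thm:lower}
Consider one-pass algorithms that, for $Y=Z$, estimate the optimal value of~\eqref{eq:lrr} to within $\epsilon\le0.2$ with probability at least $2/3$.
\begin{enumerate}
\item They need $\Omega(p^2)$ bits, even if $n=O(p^6)$, the optimal value is at most one and every solution has rank at most one.
\item Under the promise $d_*\le d$, where $d\ge4$, they need $\Omega\big(\min\{p,d\}^2+\min\{p,\epsilon^{-2}\}\big)$ bits.
\end{enumerate}
\end{theorem}

\section{Conclusion}\label{sec:conc}
We have shown that one pass over an arbitrary stream yields an encoder for a nearly optimal solution of the LRR program. In high dimension, the memory needed to estimate the optimum is $(d/\epsilon)^{\Theta(1)}$ up to logarithmic factors. It is governed by the effective rank, and it is not controlled by the rank of the solution. The exact exponents remain open, as does the design of a practical method with the same guarantee.

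\appendix

\section{Algorithm Details}\label{app:alg}

\subsection{The Sketch $\Xi$}\label{app:sketch}
Put $\gamma=\xi/11$. Let $2^{L-1}$ be the least power of two that is at least $p/\gamma^2$, and let $b$ be the least power of two that is at least $40L/\gamma^3$. One \emph{repetition} is defined as follows.

Draw $t_1,\dots,t_p$ pairwise independently and uniformly from the multiples of $2^{1-L}$ in $(0,1]$. Coordinate $i$ has level $l\in\{0,\dots,L-1\}$ if $2^{-l-1}<t_i\le2^{-l}$. Each level has $g$ independent tables of $b$ buckets, where $g$ is the least odd integer above $\const\log(p/\gamma)$. In each table, a pairwise independent hash function assigns the coordinates of that level to buckets. A bucket stores the signed sum of its coordinates. The signs are uniform, pairwise independent and independent of the hashing.

Let $\hat\rho_i$ be the median, over the $g$ tables, of $\rho$ applied to the bucket containing $i$. The repetition outputs $\Theta=\max_i\hat\rho_i/t_i$.

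The vector $\Xi\bx$ lists all buckets of $N_{\rm rep}=\lceil\const\gamma^{-4}k\log(kp/(\gamma\delta'))\rceil$ independent repetitions. The estimate $\hat H$ is $\gamma$ times the $\lceil\gamma N_{\rm rep}\rceil$-th largest output.

\subsection{The Solver}
Algorithm~\ref{alg:solve} minimizes a function $\varphi$ on $\R^k$, $k\ge2$, from estimates $\hat\varphi$. We always call it with
\begin{align*}
R=4d,\qquad r=\frac{\epsilon_0}{100\,ndm(1+\fro Y)},\qquad \delta'=\frac{\delta}{4(n+1)} .
\end{align*}

\begin{algorithm}[h]
\caption{Minimization from Approximate Values}\label{alg:solve}
\begin{algorithmic}[1]
\REQUIRE $\hat\varphi$, radii $r<R$, accuracy $\alpha\le1$, failure probability $\delta'$.
\STATE Set $s=2^{-13}\alpha k^{-4}$, $h=2^{-17}\alpha sk^{-4}$ and $N_{\rm it}=\lceil\const k^2\log(2R/r)\rceil$. Start from the ball of radius $R$ about the origin.
\FOR{$N_{\rm it}$ rounds}
\STATE Use affine coordinates in which the current ellipsoid is the unit ball.
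\STATE Let $\bo$ maximize $\hat\varphi$ over the points $\boldsymbol0$ and $\pm\bb_i/(8k)$, $i\le k$.
\STATE Draw $\lceil\log_2(N_{\rm it}/\delta')\rceil$ uniform points from $\bo+[-s,s]^k$. Keep the point $\bx$ that minimizes $\sum_i[\hat\varphi(\bx+h\bb_i)-2\hat\varphi(\bx)+\hat\varphi(\bx-h\bb_i)]$.
\STATE Set $\hat g_i=[\hat\varphi(\bx+h\bb_i)-\hat\varphi(\bx)]/h$. Leave the loop if $\hat\bg=\boldsymbol0$.
\STATE Pass to the smallest ellipsoid containing $\{\bw:\norm\bw\le1,\ \ip{\hat\bg}{\bw}\le\norm{\hat\bg}/(4k)\}$.
\ENDFOR
\STATE Return the center with the smallest $\hat\varphi$ among all rounds.
\end{algorithmic}
\end{algorithm}

\subsection{Rank Reduction}\label{app:reduce}
Let $O_1$ be the projector onto the row space of $PS^{1/2}$, and put $F_1=S^{1/2}(I-O_1)$. Let $O_2$ be the projector onto the leading $\min\{19d,\rank(F_1)\}$ right singular vectors of $F_1$. Then $O_1O_2=0$. Set $F=S^{1/2}O$, where the columns of $O$ form an orthonormal basis of the range of $O_1+O_2$. When $\rank(P)\le3d$, there are at most $22d$ columns, and we pad $F$ with zeros to that size.

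\section{Proofs}\label{app:proofs}

\subsection{Technical Lemmas}

\begin{lemma}\label{lem:dual}
For any dictionary $B$,
\begin{align*}
\OPT(B)=\max\big\{\ip AZ-\tfrac12\fro A^2:\ \norm A_\infty\le\tau,\ \norm{B\trans A}\le1\big\}.
\end{align*}
The maximizer $A$ is unique and satisfies $\fro A^2\le2\,\OPT(B)$. The rank of any minimizer of $J_B$ is at most the number of singular values of $B\trans A$ that equal one.
\end{lemma}
\begin{proof}
Weak duality follows from $\rho(x)=\max_{|a|\le\tau}(ax-a^2/2)$. Let $X^*$ be a minimizer and put $A=\rho'(Z-BX^*)$ entrywise. Optimality gives $\norm{B\trans A}\le1$ and $\ip{B\trans A}{X^*}=\nuc{X^*}$, so equality holds. The dual objective is strictly concave, which gives uniqueness. The norm bound follows from $\rho'(x)^2\le2\rho(x)$. The rank bound follows from $\ip{B\trans A}{X^*}=\nuc{X^*}$ and von Neumann's trace inequality.
\end{proof}

\begin{lemma}\label{lem:perturb}
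If $B_1B_1\trans\preceq B_2B_2\trans\preceq B_1B_1\trans+\beta I$ for some $\beta\ge0$, then
\begin{align*}
\OPT(B_2)\le\OPT(B_1)\le\OPT(B_2)+2\beta\,\OPT(B_2)^2 .
\end{align*}
\end{lemma}
\begin{proof}
Write $o_i=\OPT(B_i)$. The dual feasible set for $B_2$ lies in that for $B_1$, so $o_2\le o_1$. Let $A$ be dual optimal for $B_1$. Then $\norm{B_2\trans A}\le t$, where $t^2=1+2\beta o_1$. The dual objective is concave and vanishes at zero, so its value at $A/t$ gives $o_2\ge o_1/t$. Hence $(o_1-o_2)(o_1+o_2)\le2\beta o_2^2o_1$, and the claim follows.
\end{proof}

\begin{lemma}[\citealp{cw09}]\label{lem:cw}
Let $N$ be a fixed matrix with $p$ rows, and let $\theta,\delta'\in(0,1/2)$. Let $\Pi\in\{\pm m^{-1/2}\}^{m\times p}$ have $\const\log(1/\delta')$-wise independent uniform entries. If $m\ge\const\theta^{-2}\log(1/\delta')$, then $\fro{N\trans\Pi\trans\Pi N-N\trans N}\le\theta\fro N^2$ with probability at least $1-\delta'$.
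\end{lemma}

\begin{lemma}[\citealp{warren,vc}]\label{lem:vc}
Consider a family of events indexed by $k$ real parameters. Suppose that, for each outcome, membership is determined by the signs of at most $q$ polynomials of degree at most two in the parameters. Then the frequencies of all these events in $N$ independent trials are within $\theta$ of their probabilities, except with probability $8(\const Nq)^ke^{-N\theta^2/32}$.
\end{lemma}

\begin{lemma}\label{lem:solve}
Let $\varphi=\psi\circ\mathcal A$, where $\mathcal A$ is affine on $\R^k$ and $\psi\ge0$ is even and convex, with $\psi(t\bw)\le t^2\psi(\bw)$ for $t\ge1$. Suppose that $|\hat\varphi-\varphi|\le\xi\varphi$ everywhere, with $\xi\le2^{-49}\alpha^3k^{-12}$. Suppose also that $\varphi\le\varphi_0$ on some ball $\mathcal B$ of radius $r$ inside the starting ball. Then, with probability at least $1-\delta'$, Algorithm~\ref{alg:solve} returns a point with $\varphi\le(1+2\alpha)\varphi_0$.
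\end{lemma}
\begin{proof}
Consider a round whose ellipsoid contains $\mathcal B$, in the coordinates of that round. Let $\mu$ be the largest value of $\varphi$ at the points of Step~4, and suppose that $\mu>(1+\alpha)\varphi_0$. We show that the next ellipsoid also contains $\mathcal B$, except with probability $\delta'/N_{\rm it}$.

For $t\ge1$, the vector $\mathcal A(t\bw)=t\mathcal A(\bw)-(t-1)\mathcal A(\boldsymbol0)$ is $2t-1$ times a convex combination of $\mathcal A(\bw)$ and $-\mathcal A(\boldsymbol0)$. Hence $\varphi(t\bw)\le4t^2\max\{\varphi(\boldsymbol0),\varphi(\bw)\}$. Taking $t=16k^{3/2}$ gives
\begin{align*}
\varphi(\pm2\sqrt k\,\bb_i)\le\bar\mu:=2^{10}k^3\mu .
\end{align*}
The convex hull of these points contains the ball of radius two. So $0\le\varphi\le\bar\mu$ on that ball, and $\varphi$ is $\bar\mu$-Lipschitz on the unit ball. Every $\bx\in\bo+[-s,s]^k$ therefore satisfies $\norm\bx\le1/(4k)$ and
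\begin{align}\label{eq:high}
\varphi(\bx)\ge(1-2\xi)\mu-\bar\mu s\sqrt k\ge(1-\alpha/4)\mu\ge\varphi_0+\alpha\mu/4 .
\end{align}

Let $\Delta_i(\bx)\ge0$ be the forward minus the backward difference quotient of $\varphi$ in direction $\bb_i$, with step $h$. Both quotients are bounded by $\bar\mu$ in absolute value, and one is a shift of the other by $h$. Integrating along coordinate $i$ gives $\EXP\Delta_i\le h\bar\mu/s$ for a uniform point of the cube. Thus $\EXP\sum_i\Delta_i\le\alpha\mu/128$. By Markov's inequality, some drawn point has $\sum_i\Delta_i\le\alpha\mu/64$, except with probability $\delta'/N_{\rm it}$.

Using $\hat\varphi$ changes this sum by at most $4k\xi\bar\mu/h\le\alpha\mu/128$. So the chosen point $\bx$ has $\sum_i\Delta_i\le\alpha\mu/32$. Let $\bg$ be a subgradient at $\bx$. Each $g_i$ lies between the two difference quotients, whence
\begin{align*}
\norm{\hat\bg-\bg}\le\alpha\mu/32+2k\xi\bar\mu/h\le\alpha\mu/16 .
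\end{align*}
For $\bw\in\mathcal B$, convexity and~\eqref{eq:high} give $\ip{\hat\bg}{\bw-\bx}\le-\alpha\mu/4+\alpha\mu/8<0$. Therefore $\hat\bg\ne\boldsymbol0$ and the cut retains $\mathcal B$.

The ellipsoid in Step~7 has an explicit formula, and its volume is smaller by a factor $e^{-\Omega(1/k)}$ \citep[Section~3.3]{gls}. After $N_{\rm it}$ such cuts its volume would be below that of $\mathcal B$. So some round has $\mu\le(1+\alpha)\varphi_0$, and the value at its center is at most $\mu$. Selecting a center by $\hat\varphi$ loses a further factor of at most $(1+\xi)/(1-\xi)$.
\end{proof}

\subsection{Proof of Prop.~\ref{prop:stat}}
The minimizer $\bv=\bv(D;\bz)$ is unique and continuous in $(D,\bz)$. With $\ba=\rho'(\bz-D\bv)$, optimality reads $\bv=D\trans\ba$. Danskin's theorem gives $\nabla f(D)=-\EXP[\ba\bv\trans]$, so
\begin{align*}
\ip{\nabla f(D)}{D}=-\EXP\norm{\bv}^2 .
\end{align*}
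At a stationary point, $\bv(D;\cdot)$ thus vanishes on the support of the distribution. Hence $f(D)=\EXP H(\bz)$, which is an upper bound on $f$ everywhere. The support is compact, so $D_t\to D$ implies $\bv_t\to\boldsymbol0$ by uniform continuity. The second claim follows. \qed

\subsection{Proof of Prop.~\ref{prop:rank}}
Write $d_*=d_Y+d_Z$ for the contributions of $YY\trans$ and $ZZ\trans$ in~\eqref{eq:dstar}. Let $S$ project onto the right singular vectors of $Y$ with singular value at least one. Then $\tr S\le2d_Y$ and $YSY\trans+I\succeq\frac12(YY\trans+I)$. By~\eqref{eq:mono}, $\OPT(Y)\le\Phi_Y(S)\le d_Y+d_Z$.

Let $A$ be dual optimal for $Y$. The matrix $SY\trans A$ has rank at most $2d_*$, and $\fro{(I-S)Y\trans A}^2\le\fro A^2\le2d_*$. So $Y\trans A$ has at most $4d_*$ unit singular values, and Lemma~\ref{lem:dual} completes Claim~1.

For $Y=Z$ we have $d_*\le2\sum_i\min\{1,\lambda_1\sigma_i(Z)^2\}$. Claim~2 follows from the Eckart--Young theorem.

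For Claim~3, let $\mathcal V$ be the span of the support and let $q=\dim\mathcal V$. Then $\OPT(Z)\le d_*\le2q$. Suppose that $\rank(X^*)<q$. Some unit vector $\bw\in\mathcal V$ is then orthogonal to all columns of $ZX^*$. Since $\rho(x)/x^2$ is nonincreasing, $H(\bx)\ge\rho(\norm\bx)\ge\rho(\bw\trans\bx)$ for every $\bx$. Hence
\begin{align*}
2q\ge\sum_j\rho(\bw\trans\bz_j)\ge c\sum_j(\bw\trans\bz_j)^2,
\end{align*}
where $c>0$ depends only on $\tau$ and the bound on the samples. By the strong law applied to $ZZ\trans/n$, the right side tends to infinity uniformly over unit vectors of $\mathcal V$. So $\rank(X^*)\ge q$ for all large $n$. \qed

\subsection{Proof of Prop.~\ref{prop:dict}}
Let $N_0=[Y\ Z]$ and
\begin{align*}
\nu_j=\bz_j\trans(N_0N_0\trans+I)^{-1}\bz_j=\min_{\bc}\big\{\norm{\bz_j-N_0\bc}^2+\norm\bc^2\big\}.
\end{align*}
For $\bz_j\ne\boldsymbol0$, put $N_j=[N_0\ \ \bz_j/\sqrt{\nu_j}]$. For any of these matrices $N$, including $N_0$, the matrix $N(N\trans N+\beta I)^{-1/2}$ has squared Frobenius norm at most $d/\beta+1$. Indeed, the bound $d/\beta$ holds for $N_0$ by~\eqref{eq:dstar}, and one more column adds at most one by interlacing. Apply Lemma~\ref{lem:cw} to each, with $\theta^{-1}=4(d/\beta+1)$. With probability at least $1-\delta/4$, all of them satisfy
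\begin{align}\label{eq:embed}
\big|\norm{\Pi N\bc}^2-\norm{N\bc}^2\big|\le\tfrac14\big(\norm{N\bc}^2+\beta\norm\bc^2\big)\quad\text{for all }\bc .
\end{align}
In particular~\eqref{eq:embed} holds for $N=Y$.

If $\Pi Y\bc=\boldsymbol0$, then~\eqref{eq:embed} gives $\norm{Y\bc}^2\le\beta\norm\bc^2$. Therefore
\begin{align}\label{eq:nys}
0\preceq YY\trans-BB\trans=Y(I-QQ\trans)Y\trans\preceq\beta I .
\end{align}
Lemma~\ref{lem:perturb} and $\OPT(Y)\le d$ give Claim~1.

By~\eqref{eq:embed}, $Y\trans\Pi\trans\Pi Y\preceq\frac54Y\trans Y+\frac14I$. So $Y\trans Y$ has at least $\rank(P)$ eigenvalues that are at least $3/5$. Each contributes at least $3/8$ to $d_*$, and thus $\rank(P)\le3d$. Next, $\Pi B=G^{1/2}$. Taking $\bc=Q\bx$ in~\eqref{eq:embed} gives $\norm{B\bx}^2\le\frac43\bx\trans G\bx+\frac13\norm\bx^2$, which proves Claim~2.

Claim~3 is trivial if $\bz_j=\boldsymbol0$. Otherwise, apply~\eqref{eq:embed} to $N_j$ and the vector $(-\bc,\sqrt{\nu_j})$:
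\begin{align*}
s_j=\min_\bc\big\{\norm{\Pi(\bz_j-N_0\bc)}^2+\norm\bc^2\big\}\ge\tfrac34\nu_j-\tfrac14\nu_j=\tfrac12\nu_j .
\end{align*}
Definition~\eqref{eq:dstar} implies $ZZ\trans\preceq d(YY\trans+I)$. Together with~\eqref{eq:nys}, this gives, for $S\succeq\eta I$,
\begin{align*}
BSB\trans+I\succeq\eta(BB\trans+I)\succeq\frac\eta2(YY\trans+I)\succeq\frac{\eta}{4d}(N_0N_0\trans+I).
\end{align*}
By~\eqref{eq:mono}, $\ell(BSB\trans;\bz_j)\le2d\nu_j/\eta\le4ds_j/\eta$. \qed

\subsection{Proof of Prop.~\ref{prop:sample}}
For every $t$ we have $\sum_{j\le t}s_{j,t}\le\tr(T_t^{-1}T_t)=m$. The buffer size at time $t$ is thus a sum of independent indicators with mean at most $\kappa m$. By the Chernoff bound, an overflow has probability at most $ne^{-\kappa m/3}\le\delta/8$.

Fix $S\in\cS$ and write $\ell_j=\ell(BSB\trans;\bz_j)$. By Prop.~\ref{prop:dict}, $\sum_j\ell_j\le\bar\ell:=4dm/\eta$, and $\ell_j=0$ whenever $\pi_j=0$. The difference $\hat\Phi(S)-\Phi_B(S)$ is a sum of independent centered terms over the indices with $0<\pi_j<1$. Each term is bounded by $\ell_j/\pi_j\le a:=4d/(\eta\kappa)$, and the total variance is at most $a\bar\ell$. Bernstein's inequality gives
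\begin{align*}
\Pr\big(|\hat\Phi(S)-\Phi_B(S)|>\epsilon_0\big)\le2\exp\Big(-\frac{\epsilon_0^2}{4a\bar\ell}\Big)=2\exp\Big(-\frac{\kappa\epsilon_0^4}{64d^2m^3}\Big).
\end{align*}

Put $\theta=\epsilon_0/(3\bar\ell)$, and take an $\eta\theta$-net of $\cS$ in the spectral norm. Its size is $\exp(O(m^2\Lambda))$. By~\ref{p2}, the deviation is at most $\epsilon_0$ on the whole net, except with probability $\delta/8$. Any $S\in\cS$ has a net point $S'$ with $S'\preceq(1+\theta)S$ and $S\preceq(1+\theta)S'$. By~\eqref{eq:mono}, each $\ell_j$ changes by a factor of at most $1+\theta$ between the two. The deviation at $S$ is therefore at most $\epsilon_0+\theta(2\bar\ell+\epsilon_0)\le2\epsilon_0$. \qed

\subsection{Proof of Prop.~\ref{prop:huber}}
Fix $\bx\ne\boldsymbol0$, write $H=H(\bx)$, and consider one repetition. Let $H_l$ be the part of $H$ that comes from level $l$. Since $\EXP H_l\le2^{-l}H$, with probability at least $1-\gamma^2$ we have $H_l\le2^{-l}LH/\gamma^2$ for all $l$. Condition on such values $t_1,\dots,t_p$.

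Take a level with $H_l>0$, and define $a>0$ by $\rho(a)=20H_l/b$. At most $b/20$ coordinates of the level exceed $a$ in absolute value. The others satisfy $x_i^2\le a^2\rho(x_i)/\rho(a)$, so their squares sum to at most $a^2b/20$.

Now fix a coordinate $i$ of this level and a table. Another coordinate of the first kind shares its bucket with probability at most $1/20$. The other coordinates of the second kind contribute a sum with second moment at most $a^2/20$. Hence, with probability at least $0.9$, the bucket is within $a$ of $\pm x_i$. We use the subadditivity of $\sqrt\rho$, take medians, and recall that $2^{-l}<2t_i$. With probability at least $1-\gamma^2$, all coordinates then satisfy
\begin{align*}
\big|\sqrt{\hat\rho_i}-\sqrt{\rho(x_i)}\big|\le\sqrt{20H_l/b}\le\sqrt{\gamma Ht_i}.
\end{align*}
This bound is trivial on levels with $H_l=0$. Put $\Theta_0=\max_i\rho(x_i)/t_i$. We have shown that $|\sqrt\Theta-\sqrt{\Theta_0}|\le\gamma\sqrt{H/\gamma}$ with probability at least $1-2\gamma^2$.

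For $0<q\le1$, pairwise independence and the Bonferroni inequalities give
\begin{align*}
q-\gamma^2-q^2/2\le\Pr(\Theta_0\ge H/q)\le q .
\end{align*}
The term $\gamma^2$ accounts for the discreteness of the $t_i$. Let $\theta_\pm=(1\pm5\gamma)^2H/\gamma$. Taking $q=\gamma(1\pm4\gamma)^{-2}$ and using $\gamma\le0.01$, we obtain
\begin{align}\label{eq:quant}
\Pr(\Theta\ge\theta_+)\le\gamma-5\gamma^2,\qquad \Pr(\Theta\ge\theta_-)\ge\gamma+3\gamma^2 .
\end{align}

Finally, let $\bx$ range over the subspace and $\theta$ over the reals. Buckets are linear in $\bx$, and $\rho$ is piecewise quadratic. For a fixed seed, the event $\{\Theta\ge\theta\}$ is thus determined by the signs of $O(pg)$ polynomials of degree at most two in $k+1$ parameters. By Lemma~\ref{lem:vc}, with probability at least $1-\delta'$, all these events have frequencies within $\gamma^2$ of their probabilities. Then~\eqref{eq:quant} places the $\lceil\gamma N_{\rm rep}\rceil$-th largest output in $[\theta_-,\theta_+]$ for every nonzero $\bx$ in the subspace. Hence $|\hat H-H|\le11\gamma H=\xi H$. For $\bx=\boldsymbol0$ both $\hat H$ and $H$ vanish. The resource bounds follow from the construction. \qed

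\subsection{Proof of Prop.~\ref{prop:reduce}}
Let $A$ be dual optimal for $B$, with columns $\ba_j$, and let $\Gamma=B\trans AA\trans B\preceq I$. From~\eqref{eq:ell} and the conjugate formula for $\rho$, we have $\ell(K;\bz_j)\ge\ba_j\trans\bz_j-\frac12\ba_j\trans(K+I)\ba_j$. Summing over $j$ gives
\begin{align*}
\Phi_B(S)\ge\OPT(B)+\tfrac12\ip{I-\Gamma}{S},\qquad\text{so}\qquad \ip{I-\Gamma}{S}\le12\epsilon_0 .
\end{align*}
By Prop.~\ref{prop:dict} and Lemma~\ref{lem:dual},
\begin{align*}
\tr\big((I-P)\Gamma(I-P)\big)\le2\fro A^2\le4\,\OPT(B)\le8d .
\end{align*}
As $\rank(P)\le3d$, interlacing shows that at most $19d$ eigenvalues of $\Gamma$ exceed $1/2$. On the span of the remaining eigenvectors, $S$ has trace at most $24\epsilon_0$. So the eigenvalues of $S$ beyond the largest $19d$ sum to at most $24\epsilon_0$. The same is true of $F_1F_1\trans\preceq S$.

Put $F_2=F_1(I-O_2)$. Then $S=FF\trans+F_2F_2\trans$ and $\fro{F_2}^2\le24\epsilon_0$. The choice of $O_1$ ensures $PF_2=0$, so $\norm{BF_2}^2\le48\epsilon_0$. Consequently
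\begin{align*}
BFF\trans B\trans+I\succeq(1-48\epsilon_0)(BSB\trans+I).
\end{align*}
Using~\eqref{eq:mono} and $\OPT(Y)\le d$, we conclude that
\begin{align*}
\Phi_B(FF\trans)\le\frac{\OPT(Y)+7\epsilon_0}{1-48\epsilon_0}\le\OPT(Y)+200d\epsilon_0=\OPT(Y)+\frac\epsilon2 . \tag*{\qed}
\end{align*}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor}}\label{app:main}
The subspaces spanned by $B$ and a single $\bz_j$ do not depend on $\Xi$. With probability at least $1-3\delta/4$, the conclusions of Props.~\ref{prop:dict} and~\ref{prop:sample} hold, and that of Prop.~\ref{prop:huber} holds on all $n$ subspaces. We work on this event.

The functions in~\eqref{eq:small} and~\eqref{eq:enc} can then be evaluated everywhere with relative error $\xi$. They have the form required by Lemma~\ref{lem:solve}, with at most $2\kappa m^2$ variables. There are at most $n+1$ calls to the solver, so their failures add at most $\delta/4$ to the error probability. If $\cI$ is empty, the first call is skipped and $WW\trans=0$.

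\emph{The small program.} The factorization behind~\eqref{eq:Phi}, with the $j$th column weighted by $\pi_j^{-1/2}$, gives
\begin{align*}
\min_W\hat J(W)=\min_{S\succeq0}\hat\Phi(S),\qquad \hat\Phi\big((WW\trans)^{1/2}\big)\le\hat J(W).
\end{align*}
Adding $\eta I$ to the argument increases $\Phi_B$ or $\hat\Phi$ by at most $\eta m/2=\epsilon_0/2$. A minimizer $S^*$ of $\Phi_B$ has trace at most $4d$, so $S^*+\eta I\in\cS$. By Prop.~\ref{prop:sample},
\begin{align*}
\min\hat J\le\hat\Phi(S^*+\eta I)\le\OPT(B)+2.5\epsilon_0\le2d .
\end{align*}

A minimizer of $\hat J$ thus has Frobenius norm at most $2d$. Moving it by at most $r$ changes the square root of the first term of~\eqref{eq:small} by at most $\norm Yr$, and the second term by at most $\sqrt m\,r$. So Lemma~\ref{lem:solve} applies with $\varphi_0=\min\hat J+\epsilon_0/2$. Its output satisfies $\hat J(W)\le\min\hat J+\epsilon_0$. In particular $\nuc W\le3d$, and $S=(WW\trans)^{1/2}+\eta I$ lies in $\cS$. Therefore
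\begin{align}\label{eq:chain}
\OPT(B)\le\Phi_B(S)\le\hat\Phi(S)+2\epsilon_0\le\hat J(W)+2.5\epsilon_0\le\OPT(B)+6\epsilon_0 .
\end{align}
The reported value is within $3d\xi$ of $\hat J(W)$. By~\eqref{eq:chain} and Prop.~\ref{prop:dict}, it is within $\epsilon$ of $\OPT(Y)$.

\emph{The encoder.} By~\eqref{eq:chain} and Prop.~\ref{prop:reduce}, $\Phi_B(FF\trans)\le\OPT(Y)+\epsilon/2\le2d$. Hence $\fro F\le2\sqrt d$. Each function in~\eqref{eq:enc} has minimum $\ell_j:=\ell(DD\trans;\bz_j)\le2d$, attained at a vector of norm at most $2\sqrt d$. Its square root is $2\sqrt d(1+\norm Y)$-Lipschitz. So Lemma~\ref{lem:solve} applies with $\varphi_0=\ell_j+\epsilon_0/(2n)$, and gives
\begin{align*}
H(\bz_j-D\bv_j)+\tfrac12\norm{\bv_j}^2\le(1+\epsilon_0)\ell_j+\epsilon_0/n .
\end{align*}
We sum over $j$ and use $D=YU\trans$ and $\fro U\le\fro F$:
\begin{align*}
H(Z-YU\trans V)+\tfrac12\big(\fro U^2+\fro V^2\big)\le(1+\epsilon_0)\Phi_B(FF\trans)+\epsilon_0\le\OPT(Y)+\epsilon .
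\end{align*}
The first inequality of the theorem is $\nuc{U\trans V}\le\frac12(\fro U^2+\fro V^2)$. The quantities $m$, $\kappa$ and $1/\xi$ are polynomial in $d\Lambda/\epsilon$, which gives the resource bounds. The ratio $R/r$ affects only the running time. This proves the theorem.

For the corollary, pass to the normalized scaling and put $Y'=[Y\ \ \sqrt{\lambda_1/\lambda_3}\,I]$. The penalty on $D-YU\trans$ is the cost of the coefficients of the added atoms. Hence $n\inf f_n\ge\OPT(Y')$. Lemma~\ref{lem:perturb} gives $\OPT(Y)\le\OPT(Y')+2\lambda_1d^2/\lambda_3$, and the theorem gives $nf_n(D)\le\OPT(Y)+\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We use two one-way communication bounds for success probability $2/3$. Recovering a bit chosen by Bob from a $q$-bit string held by Alice needs $\Omega(q)$ bits~\citep{kremer}. Deciding whether the inner product of their vectors in $\{\pm1\}^k$ is at least $\sqrt k$ or at most $-\sqrt k$ needs $\Omega(k)$ bits~\citep{woodruff}. In both reductions $\lambda_1=1$, and Alice sends the memory state reached after her columns.

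\emph{Claim 1.} We encode a bit as a linear dependence, as in the rank lower bound of \citet{cw09}, and choose scales that keep the rank of the solution at most one. Zero rows can be added freely, so assume $p=2k$. Set
\begin{align*}
N=10^8k^6,\qquad a=20k\sqrt N,\qquad \tau=1/(2N).
\end{align*}
Alice holds $\Omega\in\{0,1\}^{k\times k}$ and inserts the columns $a(\bb_l;\Omega\trans\bb_l)$ for $l\le k$. Bob holds $(i,j)$ and inserts the columns $a(\boldsymbol0;\bb_l)$ for $l\ne j$. We call all of these columns heavy. Bob then inserts $N$ copies of $\bx=(\bb_i;\boldsymbol0)$.

Leaving the heavy columns unrepresented costs at most $3k^2a\tau=0.003$. Taking $X=0$ thus shows that $\OPT(Z)\le0.503$.

If $\Omega_{ij}=0$, then $\bx$ is a combination of heavy columns whose coefficient vector has norm at most $\sqrt k/a$. Using it for all the copies gives
\begin{align*}
\OPT(Z)\le0.003+\sqrt{kN}/a\le0.053 .
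\end{align*}

If $\Omega_{ij}=1$, then $\bw=(\Omega\bb_j;-\bb_j)$ is orthogonal to every heavy column, and $\bw\trans\bx=1$. Let $A$ have column $\tau\bw$ at each copy and zero elsewhere. Then $\norm A_\infty\le\tau$ and $\norm{Z\trans A}=\tau N=1/2$. Lemma~\ref{lem:dual} gives
\begin{align*}
\OPT(Z)\ge\frac12-\frac{k+1}{8N}\ge0.49 .
\end{align*}
An estimate with error $0.2$ therefore reveals $\Omega_{ij}$, so a constant multiple of $k^2$ bits is necessary.

It remains to check the rank in both cases. The dual optimum $A^*$ is unique, so its columns at the copies coincide. Its other columns have total Frobenius norm at most $2k\tau$, and $\fro Z\le2ka$. Thus $Z\trans A^*$ is within $4k^2a\tau<1$ of a matrix of rank at most one. By Lemma~\ref{lem:dual}, every solution has rank at most one.

\emph{Claim 2.} The instances above have $d_*\le4k$. Choosing $k=\lfloor\min\{p/2,d/4\}\rfloor$ gives the first term.

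For the second term, let $\bx,\bx'\in\{\pm1\}^k$ with $k\ge4$, and put $t=\ip{\bx}{\bx'}/k$. Let $Z$ have the two columns $\sqrt2(1;\bx/\sqrt k)$ and $\sqrt2(1;\bx'/\sqrt k)$. Then $d_*\le4$, and the squared singular values of $Z$ are $6+2t$ and $2-2t$.

For the quadratic loss, the solution is diagonal in the right singular basis~\citep{favaro}, because deleting off-diagonal entries increases neither term. Its value is
\begin{align*}
\chi(6+2t)+\chi(2-2t),\qquad \chi(s)=\begin{cases}s/2,&s\le1,\\ 1-1/(2s),&s>1.\end{cases}
\end{align*}
This value is at most two, so all residual entries are at most two in absolute value. The same matrix is therefore optimal for $\tau=2$. The value is nonincreasing in $t$, and its derivative is at most $\frac1{25}-\frac19<-0.07$ for $|t|\le1/2$. The cases $t\ge k^{-1/2}$ and $t\le-k^{-1/2}$ thus differ by at least $0.14/\sqrt k$. Taking $k=\min\{p-1,\lfloor(0.06/\epsilon)^2\rfloor\}$ gives the second term. \qed

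\end{document}
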